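# The Width of Shared Representations for Task Mixtures, with Applications to Min-Max Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many shared features are needed for a retrained linear head to be nearly optimal on every mixture of $n$ regression tasks. The tasks themselves need at most $n$. We prove that bringing the $R^2$ of every mixture within $\epsilon$ of its Bayes value takes
$$\exp\Big(\Theta\big(\sqrt{n\log(1/\epsilon)}+\log(1/\epsilon)\big)\Big)$$
features in the worst case, for all $n\ge2$ and $\epsilon\le1/2$. The upper bound assumes only square-integrable labels. It rests on a low-rank approximation of $1/\langle a,p\rangle$, in relative error, on the whole positive orthant. We also determine the growth of the width for nearly identical input distributions and for heads that must output probabilities.

## 1 Introduction

Robust representation learning is a main application of the min-max multi-objective bilevel problem of Gu et al. (2023). For tasks $\mathcal D_1,\dots,\mathcal D_n$ with squared-error risks $\mathcal R_i$, its population form is
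$$\min_{\phi:\mathcal Z\to\mathbb R^k}\ \max_{i\in[n]}\ \mathcal R_i\big(w_i^\star(\phi)^\top\phi\big)\quad\text{subject to}\quad w_i^\star(\phi)\in\arg\min_{w\in\mathbb R^k}\mathcal R_i(w^\top\phi).\tag{1}$$

One argument for taking the maximum is generalization to unseen tasks. Following Collins et al. (2020), Gu et al. (2023, Proposition 3) bound the loss on every mixture $\sum_i a_i\mathcal D_i$. Their proof applies when each whole episode comes from one task, so that the lower level still fits a head to a single task.

Mixing can also happen example by example, as when a new hospital serves known populations in new proportions. One head must then fit all the populations at once, and its loss is no longer linear in $a$. This raises our question: *how wide must $\phi$ be to serve the entire convex hull of the tasks?*

Our contributions are as follows.

- **(A distribution-free construction)** Any $n$ tasks admit $\exp(O(\sqrt n))$ features that serve all their mixtures to any fixed accuracy. The bound is independent of the input space and of the density ratios between tasks.
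- **(A matching lower bound)** Our exponent is optimal up to a constant factor, jointly in $n$ and $\epsilon$. The lower bound holds for every representation and every way of fitting the linear heads.
- **(Two restricted settings)** If the input densities agree within a factor of two, the width is $n^{\Theta(\log(1/\epsilon))}$ for small fixed $\epsilon$. For heads that output probabilities, with small fixed additive error, it is $\exp(\widetilde\Theta(n^{1/4}))$.

**Paper Outline.** Section 2 defines the problem and reviews earlier work. Section 3 gives the construction and the main theorem, Section 4 treats the restricted settings, and Section 5 concludes. Full proofs are in the appendices.

## 2 Problem and Related Work

A **task** is a law of $(z,y)\in\mathcal Z\times\mathbb R$ with $\mathbb Ey^2<\infty$, where $\mathcal Z$ is any measurable space. For $a$ in the simplex $\Delta_n$, let $\mathcal R_a(f)=\mathbb E(f(z)-y)^2$ under $\sum_ia_i\mathcal D_i$. Let $\mathcal R_a^\star$ be the corresponding Bayes risk.

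A measurable $\phi:\mathcal Z\to\mathbb R^k$ is **$\epsilon$-sufficient** if
$$\mathcal E_a(\phi):=\inf_w\mathcal R_a(w^\top\phi)-\mathcal R_a^\star\ \le\ \epsilon\operatorname{Var}_a(y)\qquad\text{for all }a\in\Delta_n.\tag{2}$$
Thus $\phi$ loses at most $\epsilon$ of $R^2$ on each mixture. The **mixture width** $k(n,\epsilon)$ is the least $k$ such that every family of $n$ tasks has an $\epsilon$-sufficient representation with $k$ features. Throughout, $L=\log(1/\epsilon)$.

Let $p_i$ be the input density of task $i$ with respect to a common measure, and let $h_i(z)=\mathbb E_i[y\mid z]$. The Bayes predictor of the mixture $a$ is
$$h_a=\frac{\sum_ia_ip_ih_i}{P_a},\qquad P_a=\sum_ia_ip_i,\tag{3}$$
and $\mathcal R_a(f)-\mathcal R_a^\star=\int P_a(f-h_a)^2$.

If all the $p_i$ coincide, the $n$ features $h_i$ are exact. If the head may divide two linear forms, the $2n$ features $p_i$ and $p_ih_i$ are exact. For a linear head, the difficulty is the denominator.

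*Table 1: Worst-case width for all mixtures of $n$ tasks. Parameter ranges are given in the theorems.*

| Setting | Logarithm of the width | Reference |
|---|---|---|
| Identical input laws | at most $\log n$ | Equation (3) |
| Density ratios at most 2 | $\Theta(L\log(n/L))$ | Theorem 3 |
| Labels and predictions in $[0,1]$, fixed additive error | $\widetilde\Theta(n^{1/4})$ | Theorem 4 |
| **Arbitrary tasks** | $\Theta(\sqrt{nL}+L)$ | **Theorem 1** |

**Multiple-Source Adaptation.** Formula (3) is the distribution-weighted combination of Mansour et al. (2008), further studied by Hoffman et al. (2018). They seek one predictor that works for every mixture. We allow a new head for each mixture and compete with that mixture's own Bayes risk. Deng et al. (2023) learn the map from mixture weights to fitted parameters within a given model, whereas we ask how large the model must be.

**Reduced Models.** Parametric elliptic equations lead to a similar approximation problem. Under bounded contrast, truncated Neumann series give spaces of dimension $\binom{n+O(L)}{n}$ (Bachmayr and Cohen, 2017). Cohen et al. (2023) allow unbounded contrast for a fixed equation with $n$ subdomains. Under a geometric assumption, they obtain relative error decaying as $\exp(-ck^{1/(2n-2)})$. Our bounds are uniform over instances and identify the dependence on $n$.

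**Closely Related Work.** The exponent $\sqrt n$ appears in set disjointness under product distributions (Babai et al., 1986; Bottesch et al., 2015; Hunter et al., 2026). Hunter et al. (2024, Theorem 1.10) consider two families of subsets of $[n]$ in which a fraction $\delta$ of the pairs are disjoint. They find an all-disjoint rectangle of density $2^{-O(\sqrt{n\log(1/\delta)})}$.

We reach the same exponent for locating the largest of $n$ products of *real* numbers, and we cover almost all pairs with total weight close to one. We know of no earlier study of the mixture width.

## 3 Construction and Analysis

### 3.1 The Race Construction

Fix a probability measure $\nu$ on $[0,\infty)^n\setminus\{0\}$ and a tolerance $\delta\le1/20$. A **row** is a vector $a\in(0,\infty)^n$. A **column** is a pair $b=(p,E)$, where $p\sim\nu$ and $E_1,\dots,E_n$ are independent standard exponentials.

Runner $j$ finishes at time $E_j/(a_jp_j)$. Runners with $p_j=0$ come last, ordered by $E_j/a_j$, and exact ties are broken by index. The winning time $T$ is exponential with rate $\langle a,p\rangle$, so
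$$\frac1{\langle a,p\rangle}=\mathbb E_E\,T.$$
This is a standard device for estimating sums (Cohen, 1997). We use it because, wherever a fixed runner $j$ wins, $T=(1/a_j)(E_j/p_j)$ has rank one.

**Types.** For $j<l$, put $U_{jl}=a_l/a_j$ and $V_{jl}=(p_j/p_l)(E_l/E_j)\in[0,\infty]$, with the convention $0/0=1$. Runner $j$ is ahead of $l$ if $U_{jl}<V_{jl}$ and behind if $U_{jl}>V_{jl}$.

The law of $V_{jl}$ has no atoms in $(0,\infty)$. Cut $(0,\infty)$ into $m=\lceil n^2/\delta\rceil$ intervals of $V_{jl}$-probability at most $1/m$, and add the cells $\{0\}$ and $\{\infty\}$. Number the cells in increasing order. Let $u_{jl}(a)$ and $v_{jl}(b)$ be the numbers of the cells containing $U_{jl}$ and $V_{jl}$.

The **type** of a row or column is its list of cell numbers. A comparison is **decided** if $u_{jl}\ne v_{jl}$, and its outcome is then determined by the types. There are at most $m^{n^2}$ row types, and every row satisfies
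$$\Pr_b[\text{some comparison is undecided}]\le\delta.\tag{4}$$

A **piece** is a product $Q=\alpha(a)\beta(b)$ of nonnegative functions of the types. Lemma 2 below supplies a small family of pieces, each certifying a winner, whose sum is close to one.

> **Algorithm 1: Race features**
>
> Let $\mathcal A$ be the set of row types. While $\mathcal A$ is nonempty:
>
> 1. Apply Lemma 2 to the uniform law on $\mathcal A$, obtaining pieces $\alpha_\omega\beta_\omega$ with winners $j_\omega$.
> 2. Output the features $\psi_\omega(p)=\mathbb E_E[\beta_\omega(p,E)E_{j_\omega}]/p_{j_\omega}$, set to zero where $p_{j_\omega}=0$.
> 3. Remove from $\mathcal A$ every type with $\mathbb E_b(1-\sum_\omega\alpha_\omega\beta_\omega)^2\le22\delta$.

### 3.2 Analysis

**Theorem 1 (Mixture width).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\epsilon\le1/2$,*
$$c\big(\sqrt{nL}+L\big)\ \le\ \log k(n,\epsilon)\ \le\ C\big(\sqrt{nL}+L\big).$$
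*The lower bound holds for tasks with finitely many inputs and noiseless binary labels.*

The upper bound follows from a statement in approximation theory.

**Theorem 2 (Reciprocals of positive linear forms).** *Let $\nu$ be any probability measure on $[0,\infty)^n\setminus\{0\}$, and let $0<\epsilon\le1/2$. There is a linear space $\mathcal V$ of Borel functions with $\log\dim\mathcal V=O(\sqrt{nL}+L)$ such that, for every $a\in(0,\infty)^n$, some $q\in\mathcal V$ satisfies*
$$\int\big(1-\langle a,p\rangle\,q(p)\big)^2\,d\nu(p)\le\epsilon.$$

**Comparison with Related Work.** Polynomial approximation of $1/\langle a,p\rangle$ requires control of its dynamic range, which Theorem 2 does not assume. A communication protocol with small error probability is also insufficient, since one wrong winner can cause an arbitrarily large relative error. Each of our pieces therefore certifies its winner on its entire support.

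One might try to repair (1) by adding mixtures as further objectives. Exponentially many are needed before optimality on them can certify (2).

**Corollary 1.** *If $N<k(n,\epsilon)$, there are $n$ tasks with the following property. Whichever $N$ mixtures serve as objectives, some representation attains the Bayes risk on all of them and is not $\epsilon$-sufficient.*

Indeed, their $N$ Bayes predictors form such a representation.

**Proof Sketch of Theorem 1.** For $0<t\le1$, define $r$ by $1/r=1-t/4$. We measure a decomposition into pieces by the sum of their $L^r$ norms. The first lemma shows that a comparison with a predictable outcome is cheap.

**Lemma 1.** *Let $u,v$ be independent random integers with finite ranges. Let $G$ be $\mathbf 1[u<v]$ or $\mathbf 1[u>v]$, and let $g=\mathbb EG$. Then, almost surely, $G$ is a countable sum of nonnegative products $Q_\omega=\alpha_\omega(u)\beta_\omega(v)$ with*
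$$\sum_\omega\|Q_\omega\|_r\le g+54\,t\sqrt{\min(g,1-g)}.$$

We then scan the runners in random order and keep the current leader. Changes of leader are rare, so we can discount each one. The discount turns the cost of order $t$ per comparison into a total cost of $\exp(O(t^2n))$. Truncating and sampling the pieces gives the second lemma.

**Lemma 2.** *Let $\Lambda=\log(1/\delta)$. For every law on row types, independent of the column, there are $\exp(O(\sqrt{n\Lambda}+\Lambda))$ pieces $Q_\omega$ and indices $j_\omega$ such that*

1. *if $Q_\omega(a,b)>0$, then $j_\omega$ wins the race $(a,b)$;*
2. $\mathbb E(1-\sum_\omega Q_\omega)^2\le11\delta$.

Algorithm 1 now yields Theorem 2, and one application of Theorem 2 per task gives the upper bound (Appendix A).

For the lower bound, the Bayes predictors of suitable mixtures encode set disjointness, and the loss forces predictions to nearly vanish on intersecting sets (Appendix B). The failure can be almost total. For large $n$, there are mixtures with Bayes $R^2$ above $0.99$ on which every representation of width at most $e^{c'\sqrt n}$ has average $R^2$ below $0.01$, for an absolute constant $c'>0$.

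## 4 Results for Restricted Task Families

The hard tasks in Theorem 1 have very rare positive labels and large density ratios. The lower bounds in this section use balanced or nearly balanced binary labels.

**Nearly Identical Inputs.** Even mild covariate shift rules out a width polynomial in $n$ and $1/\epsilon$.

**Theorem 3.** *Restrict to tasks with $p_i\le2p_j$ for all $i,j$. For $\log81\le L\le n/2$, the worst-case width needed for (2) is $\exp(\Theta(L\log(n/L)))$.*

**Probability-Valued Heads.** The next result adapts the quantum exponent $1/4$ for disjointness under product distributions (Bottesch et al., 2015) to our problem. Its lower bound uses the method of Razborov (2003).

**Theorem 4.** *Fix $0<\epsilon\le10^{-3}$, and restrict to labels in $[0,1]$. Require that every mixture have a head with $0\le w^\top\phi\le1$ everywhere and $\mathcal R_a(w^\top\phi)\le\mathcal R_a^\star+\epsilon$. As $n\to\infty$, the worst-case width lies between $\exp(\Omega(n^{1/4}))$ and $\exp(O_\epsilon(n^{1/4}\log^2n))$.*

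Both theorems are proved in Appendix C.

## 5 Concluding Remarks

When examples are mixed, serving the convex hull of $n$ tasks with linear heads takes $\exp(\Theta(\sqrt n))$ features at fixed accuracy. Allowing one division in the head reduces this to $2n$.

Two questions remain open. First, our construction uses the population distributions, and we do not bound the cost of learning its features from samples. Second, for bounded labels, small fixed additive error and unrestricted linear heads, our proofs only place the width between $n^{\Omega(\log(1/\epsilon))}$ and $\exp(\widetilde O(n^{1/4}))$.

## Appendix A: The Upper Bound

### A.1 Proof of Lemma 1

Let $\eta=\min(g,1-g)$. If $\eta=0$, then $G$ is constant and the claim is immediate.

Otherwise, write $u,v$ as monotone functions of independent uniform variables $X,Y\in[0,1]$. Orient them so that the less likely of $\{G=0\}$ and $\{G=1\}$ is a down-set $H\subset[0,1]^2$ of area $\eta$. It suffices to find products of functions of $X$ and $Y$. Indeed, conditional expectation given $(u,v)$ fixes $G$, preserves nonnegative products, and contracts $L^r$.

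Call a nonnegative product *pure* if it is supported in $H$ or in its complement, up to null sets. We first find pure products with
$$\sum_\omega Q_\omega=1\ \text{ a.e.},\qquad\sum_\omega\|Q_\omega\|_{4/3}\le1+54\sqrt\eta.\tag{5}$$
We call the last sum the *cost*.

**Step 1: Any box of area $A$ can be decomposed at cost at most $4A^{3/4}$.** Split the box at the point where its increasing diagonal leaves $H$, a fraction $x\in[0,1]$ of the way along. The lower-left and upper-right parts are pure. Together they cost $(x^{3/2}+(1-x)^{3/2})A^{3/4}\le A^{3/4}$.

The other two parts each have area at most $A/4$, and we recurse on them. The uncovered area tends to zero, and the total cost is at most
$$A^{3/4}\sum_{d\ge0}\big(2\cdot4^{-3/4}\big)^d<4A^{3/4}.$$

**Step 2: A few small boxes cover $H$.** Choose $\xi=2^{-d}$ with $\sqrt\eta\le\xi<2\sqrt\eta$. If $d=0$, Step 1 applied to the whole square gives (5), so assume $d\ge1$. Since $H$ is a down-set, $H\subset\{XY\le\xi^2\}$.

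Partition $[0,\xi]$ into $I_l=(2^{-l}\xi,2^{1-l}\xi]$ for $1\le l<d$, and $I_d=[0,2^{1-d}\xi]$. Put $J_l=(2^l\xi,1]$. The square is the disjoint union of two regions:

- The first consists of $J_0\times J_0$ and the boxes $I_l\times J_l$ and $J_l\times I_l$ for $1\le l<d$. It avoids $H$.
- The second consists of $[0,\xi]^2$, the boxes $I_l\times(\xi,2^l\xi]$ for $1\le l\le d$, and their mirror images.

The second region has $2d+1$ boxes, each of area at most $2\xi^2$. Since $(2d+1)2^{-d/2}\le5/2$, Step 1 bounds its cost by $4(2d+1)(2\xi^2)^{3/4}\le17\xi$.

**Step 3: The first region costs at most $1+10\xi$.** We merge each thin box with a small share of $J_0\times J_0$. This plays the role of the random separating sets of Håstad and Wigderson (2007).

In this step, sums run over $1\le l<d$. Put $c_l=4^{-l}$ and $c_0=\frac12-\sum_lc_l\ge\frac16$. Define
$$Q_l=(c_l\mathbf 1_{J_0}+\mathbf 1_{I_l})(X)\,\mathbf 1_{J_l}(Y),\qquad Q_0=\mathbf 1_{J_0}(X)\Big(\tfrac12\mathbf 1_{J_0}-\sum_lc_l\mathbf 1_{J_l}\Big)(Y).$$
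These nonnegative products and their mirror images sum to the indicator of the first region. By concavity, $(c^{4/3}+x)^{3/4}\le c+\frac34c^{-1/3}x$. Hence
$$\sum_l\|Q_l\|_{4/3}\le\sum_l\big(c_l+\tfrac34\,4^{l/3}2^{-l}\xi\big)\le\sum_lc_l+3\xi.$$

Next, $Q_0\le c_0+\zeta\le\frac12$, where $\zeta=\sum_lc_l\mathbf 1[Y\le2^l\xi]$ has mean at most $\xi$. Therefore $\mathbb EQ_0^{4/3}\le c_0^{4/3}+\frac43\,2^{-1/3}\xi$, and
$$\|Q_0\|_{4/3}\le c_0+(2c_0)^{-1/3}\xi\le c_0+2\xi.$$
Including mirror images, the cost is at most $1+10\xi$. Together with Step 2, this proves (5).

**Step 4: Interpolation.** Hölder's inequality and the weighted AM–GM inequality give
$$\|Q\|_r\le\|Q\|_1^{1-t}\|Q\|_{4/3}^t\le\|Q\|_1+t\big(\|Q\|_{4/3}-\|Q\|_1\big).$$
For the products in (5), the differences in parentheses are nonnegative and sum to at most $54\sqrt\eta$. Keep the products supported in $\{G=1\}$. They sum to $G$, and their $L^1$ norms sum to $g$. ∎

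### A.2 Proof of Lemma 2

All pieces are taken to vanish on types of probability zero. There are finitely many types, so almost-sure statements about their supports then hold everywhere.

**Step 1: A fixed scanning order.** Fix an ordering of the runners, and let the first be the leader. At step $j=2,\dots,n$, compare the $j$th runner with the leader and keep whichever is ahead. Abort if the comparison is undecided.

Put $\gamma_j=1-\frac12\sqrt{j/n}$. The *discount* $\Gamma$ of a scan is the product of $\gamma_j$ over the steps at which the leader changes.

By induction on $j$, we construct countably many pieces with three properties:

- their sum is almost surely the indicator that the scan has not aborted by step $j$;
- the history of the scan up to step $j$, and hence its discount $\Gamma_\omega$, is constant on the support of each $Q_\omega$;
- $\displaystyle\sum_\omega\Gamma_\omega\|Q_\omega\|_r\le\prod_{i=2}^j\Big(1+\frac{54^2t^2}{1-\gamma_i}\Big)$.

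For $j=1$, take the single piece equal to one almost surely.

For the inductive step, consider a nonzero piece $Q$. Tilt the measure by the density $Q^r/\mathbb EQ^r$. The tilted measure is again a product measure, and its norm $\|\cdot\|_r'$ satisfies $\|QQ'\|_r=\|Q\|_r\|Q'\|_r'$.

The leader is fixed on the support of $Q$, so the next comparison involves one fixed pair of cell numbers. Let $1-\eta$ be the tilted probability that it is decided for the leader. It is then decided for the newcomer with probability at most $\eta$. Apply Lemma 1 to both events, and multiply the resulting products by $Q$. The contribution of $Q$ to the discounted sum is multiplied by at most
$$\begin{aligned}(1-\eta+54t\sqrt\eta)+\gamma_j(\eta+54t\sqrt\eta)&\le1-(1-\gamma_j)\eta+108t\sqrt\eta\\&\le1+\frac{54^2t^2}{1-\gamma_j},\end{aligned}$$
where the last step maximizes over $\sqrt\eta$. This completes the induction.

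Since $\sum_j(1-\gamma_j)^{-1}\le4n$, the final pieces satisfy
$$\sum_\omega\Gamma_\omega\|Q_\omega\|_r\le\exp(108^2t^2n).\tag{6}$$
Each of them certifies a winner.

**Step 2: Removing the discounts.** Pool the pieces of all $n!$ orderings, dividing each by $n!$. Inequality (6) still holds. Moreover $\sum_\omega Q_\omega\le1$, and by (4) this sum has mean at least $1-\delta$.

Fix a race. Under a uniform ordering, the events that the $j$th runner is ahead of all earlier ones are independent and have probabilities $1/j$ (Rényi, 1962). In a scan that does not abort, these events are exactly the changes of leader. Since $\gamma_j^{-1}-1\le\sqrt{j/n}$, we have pointwise
$$\sum_\omega\frac{Q_\omega}{\Gamma_\omega}\le\prod_{j=2}^n\Big(1+\frac{\gamma_j^{-1}-1}{j}\Big)\le\exp\Big(\sum_{j=2}^n\frac1{\sqrt{jn}}\Big)\le e^2.$$

Discard the pieces with $\Gamma_\omega<\delta$. This lowers $\sum_\omega Q_\omega$ by at most $e^2\delta<8\delta$. By (6), the remaining pieces satisfy
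$$\sum_\omega\|Q_\omega\|_r\le B:=\delta^{-1}\exp(108^2t^2n).$$

**Step 3: Truncation.** Write $Q_\omega=\theta_\omega\alpha_\omega\beta_\omega$ with $\|\alpha_\omega\|_r=\|\beta_\omega\|_r=1$, so that $\theta:=\sum_\omega\theta_\omega\le B$. Let $K=(2B/\delta)^{4/t}$. Obtain $\alpha'_\omega$ and $\beta'_\omega$ by replacing all values above $K$ with zero.

Because $r-1\ge t/4$,
$$\mathbb E[\alpha_\omega\beta_\omega-\alpha'_\omega\beta'_\omega]\le2K^{1-r}\le\delta/B.$$
Thus $F=\sum_\omega\theta_\omega\alpha'_\omega\beta'_\omega$ takes values in $[0,1]$, and $\mathbb E(1-F)^2\le\mathbb E(1-F)\le10\delta$.

**Step 4: Sampling.** We use Maurey's argument (Pisier, 1981). Draw $\omega$ with probability $\theta_\omega/\theta$. At each point, the random piece $\theta\alpha'_\omega\beta'_\omega$ lies in $[0,BK^2]$ and has mean $F\le1$. Its variance is therefore at most $BK^2$.

Let $\widehat F$ be the average of $k_0=\lceil BK^2/\delta\rceil$ independent draws. Some realization satisfies $\mathbb E(1-\widehat F)^2\le11\delta$. Supports have only shrunk, so its pieces still certify their winners.

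Finally, take $t=\min(1,\sqrt{\Lambda/n})$. Then $\log B=O(\Lambda)$, and $\log k_0=O(\Lambda/t)=O(\sqrt{n\Lambda}+\Lambda)$. ∎

### A.3 Proof of Theorem 2

Run Algorithm 1 with $\delta=\epsilon/44$, and let $\mathcal V$ be the span of its output. By Markov's inequality, each round removes at least half of the remaining types. There are thus at most $1+n^2\log_2m$ rounds, and Lemma 2 gives the dimension bound.

Given $a$, take the pieces from the round that removed its type, and let $\widehat F=\sum_\omega\alpha_\omega\beta_\omega$. Since each piece certifies its winner,
$$q:=\sum_\omega\frac{\alpha_\omega(a)}{a_{j_\omega}}\,\psi_\omega=\mathbb E_E[\widehat F\,T].$$
Given $p$, the variable $\langle a,p\rangle T$ is a standard exponential, with mean $1$ and second moment $2$. By Cauchy–Schwarz,
$$\big(1-\langle a,p\rangle q\big)^2=\Big(\mathbb E_E\big[(1-\widehat F)\langle a,p\rangle T\big]\Big)^2\le2\,\mathbb E_E(1-\widehat F)^2.$$
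The integral over $\nu$ is at most $44\delta=\epsilon$. ∎

### A.4 Proof of the Upper Bound in Theorem 1

Let $\bar y_i=\mathbb E_iy$, $\bar y_a=\sum_ia_i\bar y_i$ and $\sigma_i^2=\int p_i(h_i-\bar y_i)^2$. Define the probability densities
$$\nu_i=\tfrac12\,p_i\big(1+(h_i-\bar y_i)^2/\sigma_i^2\big),$$
with $\nu_i=p_i$ if $\sigma_i=0$.

Apply Theorem 2, with accuracy $\epsilon/4$, to the law of $(p_1(z),\dots,p_n(z))$ under $\nu_i$. This gives a space $\mathcal V_i$ of functions of $z$. Let $\phi$ span the constants and all the spaces $p_i\mathcal V_i$ and $p_ih_i\mathcal V_i$. Its width is at most $1+2\sum_i\dim\mathcal V_i$, which is within the claimed bound.

Suppose first that $a$ has positive entries. Take the functions $q_i\in\mathcal V_i$ given by Theorem 2, and set
$$f=\bar y_a+\sum_ia_ip_i(h_i-\bar y_a)\,q_i.$$
Then $f$ lies in the span of $\phi$, and
$$\begin{aligned}\int P_a(f-h_a)^2&=\int\frac1{P_a}\Big(\sum_ia_ip_i(h_i-\bar y_a)(1-P_aq_i)\Big)^2\\&\overset{(i)}\le\sum_ia_i\int p_i(h_i-\bar y_a)^2(1-P_aq_i)^2\\&\overset{(ii)}\le\epsilon\sum_ia_i\big(\sigma_i^2+(\bar y_i-\bar y_a)^2\big)\ \overset{(iii)}\le\ \epsilon\operatorname{Var}_a(y).\end{aligned}$$
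Here (i) is Cauchy–Schwarz. Step (ii) uses $p_i(h_i-\bar y_a)^2\le4\big(\sigma_i^2+(\bar y_i-\bar y_a)^2\big)\nu_i$. Step (iii) is the law of total variance.

For general $a$, let $a'=(1-\tau)a+\tau\mathbf 1/n$. Then
$$(1-\tau)\inf_w\mathcal R_a(w^\top\phi)\le\inf_w\mathcal R_{a'}(w^\top\phi)\le\mathcal R^\star_{a'}+\epsilon\operatorname{Var}_{a'}(y).$$
The Bayes risk is upper semicontinuous in $a$, being the infimum of the linear functions $a\mapsto\mathcal R_a(f)$ over bounded $f$. Letting $\tau\to0$ gives (2). ∎

## Appendix B: The Lower Bound

### B.1 Many Tasks

Fix $1\le s\le n/3$, and let $\mathcal Z$ consist of the $s$-subsets of $[n]$. In task $i$, the label is $y=\mathbf 1[i\notin z]$. It equals one with probability $\tau\le1/2$, and $z$ is uniform given $y$.

For an $s$-set $S$, the subscript $S$ denotes the uniform mixture of the tasks in $S$. Put
$$N=\binom{2s}{s},\qquad\pi=\binom{n-s}{s}\Big/\binom{n-1}{s}=\prod_{j=0}^{s-1}\Big(1-\frac{s-1}{n-1-j}\Big)\ge e^{-3s^2/n}.$$

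**Lemma 3.** *As $\tau\to0$, the Bayes $R^2$ of each mixture $S$ tends to $\pi$. Uniformly over representations $\phi$ of width $k$,*
$$\operatorname{avg}_S\ \mathcal E_S(\phi)/\tau\ \ge\ \pi(1-k/N)-o(1).$$

*Proof.* Under mixture $S$, the inputs disjoint from $S$ are equally likely, have total mass $\tau\pi$, and have label one.

Every other input has mass at least some $\kappa>0$ depending only on $n$ and $s$. Hence $h_S(z)\le\tau/\kappa$ on those inputs. It follows that $\mathcal R_S^\star=\tau-\mathbb Eh_S^2=\tau(1-\pi)+O(\tau^2)$. The label variance is $\tau(1-\tau)$, which gives the first claim.

Let $M(S,z)$ be the prediction of an optimal head for $S$, so that $\operatorname{rank}M\le k$. The zero head has risk $\tau$, and so $\mathcal E_S\le\tau$. Therefore
$$|M(S,z)|\le\tau/\kappa+\sqrt{\tau/\kappa}=o(1)\qquad\text{whenever }S\cap z\ne\emptyset.$$

Let $\Delta$ be the mean of $(M(S,z)-1)^2$ over disjoint pairs. Then $\operatorname{avg}_S\mathcal E_S\ge\tau\pi\Delta$. By averaging, some $2s$-set $U$ has mean at most $\Delta$ over the pairs $(S,U\setminus S)$ with $S\subset U$. These pairs form the extremal set-pair system of Bollobás (1965).

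Consider the $N\times N$ matrix $M'(S,S')=M(S,U\setminus S')$, indexed by the $s$-subsets of $U$. Its off-diagonal entries come from intersecting pairs. By the Eckart–Young theorem,
$$N-k\le\|M'-I\|_F^2\le N\Delta+o(1),$$
which proves the second claim. ∎

In particular,
$$k(n,\epsilon)\ge N(1-\epsilon/\pi).\tag{7}$$
The choice $s=\lfloor\sqrt{n/300}\rfloor$ gives $\pi>0.99$ and proves the statement that ends Section 3.

### B.2 Two Tasks

**Lemma 4.** *If $N<1/\epsilon$ is a positive integer, then $k(2,\epsilon)\ge N$.*

*Proof.* Let $\mathcal Z=[N]$. Task 1 has uniform inputs and label one. Task 2 has input probabilities proportional to $W^{2z}$ and label zero. For each $l\in[N]$, choose $a$ so that
$$\rho_z:=\frac{a_2p_2(z)}{a_1p_1(z)}=W^{2(z-l)-1}.$$
Then $h_a(z)=1/(1+\rho_z)$, $P_a(z)=a_1(1+\rho_z)/N$ and $\operatorname{Var}_a(y)\le a_1$. A predictor $f_l$ meeting (2) therefore satisfies
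$$(1+\rho_z)\big(f_l(z)-h_a(z)\big)^2\le\epsilon N<1\qquad\text{for every }z.$$

As $W\to\infty$, the matrix $(f_l(z))$ stays bounded and its entries with $z>l$ tend to zero. Its diagonal entries are at least $1-\sqrt{\epsilon N}-o(1)$. It thus has rank $N$ for large $W$. ∎

### B.3 Proof of the Lower Bound in Theorem 1

Tasks may be repeated, so $k(n,\epsilon)$ is nondecreasing in $n$.

Also $k(2,\epsilon)\ge2$. To see this, take $z$ uniform on $\{\pm1\}$, with label $1$ in one task and label $z$ in the other. The first task forces a lone feature to be constant, and the second task then violates (2).

If $L\le2n/3$, take $s=\lfloor\sqrt{nL/6}\rfloor$. Then $\pi\ge\sqrt\epsilon$, and (7) gives $k(n,\epsilon)\ge2^s/4$. This bound is trivial when $s=0$.

If $L>2n/3$, Lemma 4 gives $k(n,\epsilon)\ge1/(2\epsilon)$.

In each case, combining the bound with $k(n,\epsilon)\ge2$ gives $\log k(n,\epsilon)=\Omega(\sqrt{nL}+L)$. ∎

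## Appendix C: Restricted Task Families

### C.1 Proof of Theorem 3

**Upper bound.** We use a truncated Neumann series, as in Bachmayr and Cohen (2017). Let $x=P_a/\max_ip_i\in[\frac12,1]$ and $D=\lceil L\rceil$. The predictor
$$f=\bar y_a+(h_a-\bar y_a)\big(1-(1-x)^D\big)$$
has excess risk at most $4^{-D}\operatorname{Var}_a(y)\le\epsilon\operatorname{Var}_a(y)$.

Since $(h_a-\bar y_a)x$ is quadratic in $a$, the function $f$ is a polynomial in $a$ of degree at most $D+1$. Its coefficients provide $\binom{n+D+1}{D+1}=\exp(O(L\log(n/L)))$ features.

**Lower bound.** On $\{\pm1\}^n$, let task $i$ have label $z_i$ and density $1+z_i/3$ with respect to the uniform measure. Let $s=\lfloor L/\log81\rfloor$. For an $s$-set $S$, write $\bar z=\frac1s\sum_{i\in S}z_i$. Then
$$h_S=\frac{\bar z+1/3}{1+\bar z/3}=3-\frac83\sum_{j\ge0}(-\bar z/3)^j.$$

The degree-$s$ Fourier part of $h_S$ is $\theta\chi_S$, where $\chi_S=\prod_{i\in S}z_i$. Only terms with $j\equiv s\pmod2$ contribute to $\theta$, and they all have the same sign. The term $j=s$ alone gives
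$$|\theta|\ge\tfrac83\,3^{-s}\,s!/s^s\ge\tfrac83\,9^{-s}.$$

Since $P_S\ge2/3$ and $\operatorname{Var}_S(y)\le1$, condition (2) gives squared error at most $\frac32\epsilon<\theta^2/4$ under the uniform measure.

Project the features onto Fourier degree $s$. Each of the orthonormal functions $\chi_S$ has squared projection at least $3/4$ onto the resulting space. Hence $k\ge\frac34\binom ns=\exp(\Omega(L\log(n/L)))$. ∎

### C.2 Proof of Theorem 4

**Upper bound.** We use two published results.

- A quantum algorithm finds a minimum of an $N$-entry table, with any fixed failure probability, in $O(\sqrt N)$ queries (Dürr and Høyer, 1996).
- The acceptance probability of a quantum algorithm making $q$ bit queries is a multilinear polynomial of degree at most $2q$ in the input bits (Beals et al., 2001).

Take the uniform mixture as base measure, so that $\sum_ip_i=n$, and put $\delta=\epsilon/26$. Obtain $a'$ by rounding each $a_i$ down to a multiple of $\delta^2/n$. Let $A=\{i:a_i'>n^{-1/2}\}$. Encode $a'$ and a list of $A$, padded to length $\lceil\sqrt n\rceil$, in a string of $O_\epsilon(n\log n)$ bits.

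Given $z$ and exponentials $E$, let $B=\{i:E_i/p_i(z)\le n^{-1/2}\delta^{-2}\}$. Form a table from the list of $A$ and at most $\lceil\sqrt n\,\delta^{-3}\rceil$ elements of $B$, taken in index order. Find the entry $i$ minimizing $E_i/(a_i'p_i(z))$, and accept with probability $h_i(z)$.

With failure probability $\delta$, this takes $O_\epsilon(n^{1/4}\log n)$ queries to the string. Average the acceptance probability over $E$. The result $f_a(z)\in[0,1]$ is a polynomial in the string with $\exp(O_\epsilon(n^{1/4}\log^2n))$ coefficients. These coefficients are our features.

Suppose $P_a(z)\ge\delta$. Rounding lowers $P_a(z)$ by at most $\delta^2$, so it changes the ratio (3) by at most $\delta$ and leaves $P_{a'}(z)\ge\delta/2$. Runner $i$ wins the race for $a'$ with probability $a'_ip_i/P_{a'}$. If the winning time satisfies $T\le\delta^{-2}$, the winner lies in $A\cup B$.

Since $\mathbb ET\le2/\delta$ and $\mathbb E|B|\le\sqrt n\,\delta^{-2}$, Markov's inequality shows that the table misses the winner with probability at most $3\delta$. Hence $|f_a(z)-h_a(z)|\le5\delta$.

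Inputs with $P_a(z)<\delta$ have mixture mass at most $\delta$. The excess risk is therefore at most $25\delta^2+\delta\le\epsilon$.

**Lower bound.** Let $s=\lfloor\sqrt n\rfloor$ and $\mathcal Z=[s]^s$. In task $(j,v)\in[s]^2$, the label $y=\mathbf 1[z_j=v]$ is a fair coin, and $z$ is uniform given $y$.

For $x\in[s]^s$, mix the tasks $(j,x_j)$ uniformly. If $x$ and $z$ agree in $\ell$ places, then, relative to the uniform measure,
$$P_x(z)=\frac12\Big(\ell+\frac{s-\ell}{s-1}\Big)\ge\frac12,\qquad h_x(z)=\frac{\ell}{2P_x(z)}.$$
The prediction matrix $M(x,z)\in[0,1]$ thus has rank at most $k$ and uniform mean squared error at most $2\epsilon$.

Draw $x$ uniformly. Independently for each coordinate, copy it into $z$ with probability $\lambda$ and resample it otherwise. The transition matrix is $T_\lambda=\sum_d\lambda^d\Pi_d$, where the $\Pi_d$ are mutually orthogonal projections independent of $\lambda$. Let
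$$F(\lambda)=\mathbb EM(x,z)=s^{-s}\operatorname{tr}(MT_\lambda)\in[0,1].$$

At $\lambda=0$ and $\lambda=1/s$, the count $\ell$ converges to a Poisson law with mean $1$ and $2$, respectively. The corresponding means of $h_x(z)$ tend to $e^{-1}$ and $(1+e^{-2})/2$, which differ by more than $0.199$.

At $\lambda=1/s$, the density of $(x,z)$ relative to the uniform measure has second moment $(1+(s-1)/s^2)^s\le e$. By Cauchy–Schwarz, for large $s$,
$$F(1/s)-F(0)\ge0.199-(1+\sqrt e)\sqrt{2\epsilon}\ge0.08.$$

The trace norm of $M$ is at most $\sqrt k\,s^s$. Truncating $F$ at degree $D=\lceil\log_2(50\sqrt k)\rceil$ therefore changes it by at most $\sqrt k\,2^{-D}\le0.02$ on $[0,\frac12]$.

The truncated polynomial is bounded by $1.02$ in absolute value on this interval, and it rises by at least $0.04$ between $0$ and $1/s$. Markov's inequality for polynomials bounds its derivative by $5D^2$. Hence $D^2\ge s/125$, and $\log k=\Omega(n^{1/4})$. ∎
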